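# Recall from weak quantum cues in an open quantum modern Hopfield network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Hebbian memory of $N$ spins and even order $x\ge4$ whose cue is one product state of $N$ qubits with a small overlap $m$ with a random stored pattern. We introduce a variant of the open quantum modern Hopfield network with a normal-ordered energy that commutes with the transverse field. At polynomially low temperature and for $Nm^2\ge\log^2N$, we prove from the exact master equation that it recalls on the order of $N^{x-1}m^{x-2}/\log(e/m)$ patterns. Recall means that the overlap is close to one, up to a rotation about the field and on average over a time between logarithmic and polynomial in $N$. If a cue with $m\to0$ is first measured by a separable, pattern-independent measurement, low-degree polynomials of the couplings fail once the load exceeds $\max(N^{x-1}m^{2x-4},N^{x/2})$ by a power of $N$. For $1\ll Nm^2\ll\log N$ the separation needs no computational restriction. The network then recalls $N^{x/2-\zeta}$ patterns for any fixed $\zeta>0$, whereas no decoder recalls $N^\zeta$ patterns after a measurement that is either separable or independent of the patterns.

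## I. INTRODUCTION

An associative memory reconstructs a stored pattern from a cue that only resembles it. Hopfield's network does so with pair interactions [1]. With interactions of order $x$, as in the modern Hopfield network, $N$ spins hold on the order of $N^{x-1}$ patterns [2,3].

Rotondo et al. embedded the pair model in a master equation with a transverse field [4]. Its mean-field equations were justified in Ref. [5], and the capacity calculated in Ref. [6] decreases with the field. Kimura and Kato extended the model to order $x$ [7]. They asked whether quantum effects can improve these networks and left the capacity open. They also found that, for $x>2$, zero overlap is always a stable fixed point, so that weak cues are erased.

Recent studies have considered quantum vector spins [8] and retrieval by unitary circuits [9]. Ref. [10] found no gain from linear quantum annealing for classical inputs at small sizes. It obtained a gain for superposed inputs with a decoder outside the network.

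This study concerns weak cues supplied as quantum states. We keep the Hebbian couplings, transverse field and heat-bath rates of Ref. [7], but change the energy operator and the spin flips. We prove that the resulting network amplifies a cue of overlap $m$ at loads up to order $N^{x-1}m^{x-2}/\log(e/m)$, provided that the temperature is low and $Nm^2\ge\log^2N$. The classical signal-to-noise threshold is $N^{x-1}m^{2(x-2)}$. Thus, up to the logarithm, a quantum cue of overlap $m$ does the work of a classical cue of overlap $\sqrt m$. We also prove two limits on memories that measure the cue first. Table I summarizes the results.

**TABLE I.** Numbers $p$ of random patterns, for fixed even $x\ge4$, any fixed $\zeta>0$, and $p$ at most polynomial in $N$. The admissible measurements are specified in Theorems 2 and 3.

| Cue | The network recalls | Measuring first fails |
|---|---|---|
| $m=N^{-b}$, $0<b\le\frac14$ | $p\le N^{x-1-b(x-2)-\zeta}$ | $p\ge N^{x-1-2b(x-2)+\zeta}$ (low degree) |
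| $m=N^{-b}$, $\frac14\le b<\frac12$ | $p\le N^{x-1-b(x-2)-\zeta}$ | $p\ge N^{x/2+\zeta}$ (low degree) |
| $1\ll Nm^2\ll\log N$ | $p\le N^{x/2-\zeta}$ | $p\ge N^{\zeta}$ (any decoder) |

The closest earlier work is on tensor principal component analysis. Our interaction is a spin version of the Kikuchi matrix [11] and of Hastings's bosonic Hamiltonian [12], and our load corresponds to their spectral threshold at level $n\approx Nm^2$. Those algorithms and their quantum speedups [12,13] use no cue and take time exponential in $n$. Hastings also observed that $n$ bosons in the planted mode lie mostly in the top eigenspace. One step of a quantum optimization circuit from a biased product state was analyzed in Ref. [14]. The new point here is amplification: an autonomous dynamics turns about $Nm^2$ excitations into nearly $N/2$, in the presence of $p$ equally strong patterns.

Our dissipator has the form introduced in Ref. [15], and we follow Ref. [16] in analyzing cooling through a downhill direction. The advantage of collective measurements on weak signals is well known in communication theory [17,18]. Our low-degree bound builds on Refs. [19,20]. The latter treats tensor decomposition and suggests studying side information.

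Section II defines the model. Section III states and proves the results. Section IV discusses their scope.

## II. OPEN QUANTUM MODERN HOPFIELD NETWORK WITH QUANTUM CUES

### A. Discrete modern Hopfield network

Fix $x=2r\ge4$. The patterns $\xi^1,\dots,\xi^p$ are independent and uniform in $\{\pm1\}^N$. The couplings and overlaps are

$$W_{i_1\dots i_x}=\sum_{\mu=1}^p\xi^\mu_{i_1}\cdots\xi^\mu_{i_x},\qquad M^\mu_a=\frac1N\sum_i\xi_i^\mu\sigma_i^a\quad(a=X,Y,Z).$$

We omit the customary factor $N^{1-x}$ from couplings and energies. The classical energy is proportional to $-\sum_\mu(M_Z^\mu)^x$.

For orientation, the local field at overlap $m$ has a signal of relative size $m^{x-1}$ and a crosstalk of size $(p/N^{x-1})^{1/2}$. One therefore expects an update to increase the overlap when $p\ll N^{x-1}m^{2x-4}$. This estimate is not used below.

### B. Quantum cues

For $0<m\le1$, the cue $|\xi,m\rangle$ is the pure product state whose $i$-th Bloch vector is $(\sqrt{1-m^2},0,m\xi_i)$. The memory receives one copy. Measuring every $\sigma_i^Z$ would turn it into the usual classical cue of overlap $m$.

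Let $|\pm\rangle$ be the eigenvectors of $\sigma^X$, and put $a_i=|+\rangle\langle-|_i$ and $\hat n=\sum_ia_i^\dagger a_i$. In the cue, $\hat n$ is binomial with mean

$$n_0=\tfrac N2\big(1-\sqrt{1-m^2}\big)\in[Nm^2/4,\,Nm^2/2].$$

### C. Open quantum generalization

Define

$$S_\mu^-=\sum_i\xi_i^\mu a_i=\tfrac N2(M_Z^\mu-iM_Y^\mu),\qquad S_\mu^+=(S_\mu^-)^\dagger,\qquad K_\mu=(S_\mu^+)^r(S_\mu^-)^r.$$

Averaging $(M_Z^\mu)^x$ over the rotation generated by the transverse field leaves products of $r$ raising and $r$ lowering operators. We keep the normal-ordered product $K_\mu$. It annihilates $|+\rangle^{\otimes N}$, so the fluctuations of that state produce no crosstalk.

Put $q_n=n(N+1-n)$ and $\bar q_n=\max_{j\le n}q_j$, so that $Nn/4\le\bar q_n\le Nn$. For a small constant $\varepsilon>0$, the energy is

$$E=\big((1-\varepsilon)\bar q_{\hat n}\big)^r+(p-1)(r!)^2\binom{\hat n}{r}-\sum_{\mu=1}^pK_\mu. \tag{1}$$

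The first term is a threshold. The second cancels the mean crosstalk, since $\mathbb EK_\mu=(r!)^2\binom{\hat n}r$. Both are functions of $\sum_i\sigma_i^X$, and the patterns enter $E$ only through $W$.

Fix a real smooth function $g$ supported in $[-1,1]$ with $\int g^2=1$, and let $g_\eta(z)=\eta^{-1/2}g(z/\eta)$. With $P_e$ the spectral projectors of $E$, the part of an operator $A$ that changes the energy by about $\omega$ is

$$A[\omega]=\sum_{e,e'}g_\eta(e'-e-\omega)P_{e'}AP_e .$$

The master equation is

$$\dot\rho=-i\Big[\Omega\sum_i\sigma_i^X+E,\rho\Big]+\sum_{A\in\{a_i,a_i^\dagger\}}\int\gamma(\omega)\Big(A[\omega]\rho A[\omega]^\dagger-\tfrac12\{A[\omega]^\dagger A[\omega],\rho\}\Big)d\omega, \tag{2}$$

where $\gamma(\omega)=(1+e^{\omega/T})^{-1}$ is the heat-bath rate. The generator does not depend on the cue.

### D. Collective spin variables

Consider pattern 1 and write $S^\pm=S_1^\pm$. These are angular momentum ladder operators, and we denote their total spin by $N/2-d$. We call an eigenspace of $\hat n$ a *sector*, and a joint eigenspace $(n,d)$ a *cell*. Here $0\le d\le\min(n,N-n)$, and a cell has dimension $\binom Nd-\binom N{d-1}$. On a cell,

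$$S^+S^-=s(n,d):=(n-d)(N+1-n-d)=q_n-d(N+1-d),\qquad K_1=\prod_{j=0}^{r-1}s(n-j,d). \tag{3}$$

The variable $y=1-s/\bar q_n\in[0,1]$ measures the misalignment with the pattern. It changes by $O(1/n)$ when $n$ or $d$ changes by one. For small $\varepsilon$,

$$y\le2\varepsilon\quad\Longrightarrow\quad n\le3N/4\ \text{ and }\ d\le4\varepsilon n. \tag{4}$$

We write $E=E_1-V$, where $V=\sum_{\nu\ge2}(K_\nu-\mathbb EK_\nu)$ and

$$E_1=\big((1-\varepsilon)\bar q_n\big)^r-K_1=\bar q_n^{\,r}\big[(1-\varepsilon)^r-(1-y)^r+O(1/n)\big]. \tag{5}$$

A single Pauli operator changes the total spin by at most one. Hence $V$ conserves $n$ and changes $d$ by at most $2r$.

## III. RESULTS

### A. Storage capacity

**Theorem 1.** *Fix even $x\ge4$ and a sufficiently small $\varepsilon>0$. There are $c_\varepsilon,C_\varepsilon>0$ with the following property. Fix $\alpha\ge0$ and $\zeta>0$, and let $T=\eta=N^{-\alpha}$. Suppose that $Nm^2\to\infty$ and that either*

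*(a) $Nm^2\ge\log^2N$ and $p\le c_\varepsilon N^{x-1}m^{x-2}/\log(e/m)$, or*

*(b) $p\le N^{x/2-\zeta}$.*

*Then, with probability $1-o(1)$ over the patterns, for every $\mu$, every real $\Omega$ and every $1\le\tau\le N^{\alpha+1}$, the solution of Eq. (2) started from $|\xi^\mu,m\rangle$ satisfies*

$$\frac1\tau\int_0^\tau\operatorname{Tr}\rho_t\big[(M_Y^\mu)^2+(M_Z^\mu)^2\big]dt\ \ge\ 1-5\varepsilon^{1/4}-C_\varepsilon\frac{\log N}\tau . \tag{6}$$

The field rotates the vector $(M_Z^\mu,M_Y^\mu)$, so we measure recall by its length. To obtain a classical output, measure all spins at a uniformly random time in $[0,\tau]$, along a common uniformly random axis in the $YZ$ plane. The mean squared overlap of the resulting string with $\xi^\mu$ is half the left-hand side of Eq. (6).

Sections III B–D prove the theorem. Constants $c,C$ depend only on $r$ unless they carry a subscript $\varepsilon$. A quantity is *negligible* if it is smaller than every inverse power of $N$, and $X\approx Y$ means that $\|X-Y\|$ is negligible. All failure probabilities will be negligible, so it suffices to treat $\mu=1$, conditionally on $\xi^1$. Note that $\|E\|\le N^C$. We put

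$$\lambda_n=(Nn)^r,\qquad n_1=\lfloor n_0/200\rfloor,\qquad n_2=(\tfrac12-\varepsilon^{1/8})N,\qquad e_0=\frac\varepsilon{24}\Big(\frac{Nn_0}8\Big)^r.$$

Then $n_1\to\infty$, $e_0/N^2\to\infty$ and $e_0\ge4r\varepsilon\lambda_{n_1}$.

### B. Crosstalk

The other patterns are as strong as the first, so $V$ is small only near the first pattern.

**Lemma 1.** *Except with negligible probability, the following hold in every sector $n_1-1\le n\le3N/4$, with $P$ the projector onto $d\le5\varepsilon n$.*

1. *$\|V\|\le C\lambda_n$.*
2. *$\|PVP\|\le\varepsilon^{5/4}\lambda_n$.*
3. *If $n\le\log^{3/2}N$, the part of $V$ connecting different cells has norm at most $N^{-\zeta'}\lambda_n$, where $\zeta'=\min(\zeta,1)/3$.*

*Proof.* **One pattern.** Let $\langle\cdot\rangle$ be the normalized trace on the sector. Put $\Lambda=\log(eN/n)$, and note that $n\Lambda/\log N\to\infty$. Any function $f$ of the cell variables of pattern $\nu$ satisfies $\mathbb Ef=\langle f\rangle\mathbb 1$. Indeed, the sign average removes its off-diagonal entries in the $\sigma^X$ basis, and permutation symmetry makes the diagonal entries equal.

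Let $h=r+s/N$. By Eq. (3), $0\le K\le\min\{(Nh)^r,\lambda_n\}$. We claim that, for some $c_1>0$,

$$\langle\mathbb 1\{K\ne0\}\rangle\le C(n/N)^r,\qquad\langle\mathbb 1\{h\ge z\}\rangle\le e^{-2c_1\Lambda z}\quad(z\ge C). \tag{7}$$

With $n_*=\min(n,N-n)$, the cells $d\le n_*-\ell$ make up a fraction

$$\prod_{i=0}^{\ell-1}\frac{n_*-i}{N-n_*+1+i}$$

of the sector. If $n\le N/4$, this is at most $(4n/3N)^\ell$. Moreover, the cell $d=n-\ell$ has $s\le N\ell$, and it has $K=0$ unless $\ell\ge r$. If $n>N/4$, then $\Lambda$ is bounded and the fraction is at most $e^{-\ell(N-2n_*+\ell)/N}\le e^{1-s/N}$, with $s=s(n,n_*-\ell)$. This proves Eq. (7).

For a constant $\kappa\in(0,2]$, put

$$K^<=K\,\mathbb 1\{h\le\kappa n\},\qquad\theta=\frac{c_1\Lambda}{N^r(\kappa n)^{r-1}}.$$

Then $\theta K^<\le c_1\Lambda h$. We use the first bound in Eq. (7) for $h$ below a large constant, and sum the second over unit intervals above it. This gives

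$$\langle(K^<)^2e^{\theta K^<}\rangle\le C\lambda_ne^{C\Lambda/(\kappa n)}. \tag{8}$$

**Concentration.** Let $X_\nu$, $2\le\nu\le p$, be independent Hermitian matrices with $\mathbb Ee^{X_\nu}\le e^v\mathbb 1$ and $v\ge0$. If $L\ge\log\operatorname{rank}P$, then

$$\Pr\Big[\lambda_{\max}\Big(P\sum_\nu X_\nu P\Big)>pv+2L\Big]\le e^{-L}. \tag{9}$$

This follows by the Ahlswede–Winter argument [21]. Repeated use of the Golden–Thompson inequality gives $\mathbb E\operatorname{Tr}e^{H+\sum X_\nu}\le e^{pv}\operatorname{Tr}e^H$. Take $H=-u(1-P)$, let $u\to\infty$, and apply Markov's inequality. For our $P$ we may take $L=C\varepsilon\log(1/\varepsilon)n\Lambda$, so $e^{-L}$ is negligible.

**Weakly excited patterns.** Apply Eq. (9) to $X_\nu=\pm\theta(K_\nu^<-\langle K^<\rangle)$. Since $e^{\pm u}-1\mp u\le u^2e^u$ for $u\ge0$, Eq. (8) gives

$$\Big\|P\sum_{\nu\ge2}(K_\nu^<-\langle K^<\rangle)P\Big\|\le C\lambda_n\Big[\kappa^{r-1}\frac L{n\Lambda}+p\theta e^{C\Lambda/(\kappa n)}\Big]. \tag{10}$$

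In case (a) we have $n\ge cNm^2$ and $\Lambda\le C\log(e/m)$, and the exponential tends to one. The second term in brackets is then at most $\varepsilon^2$ if $c_\varepsilon$ is small. In case (b) that term is at most $N^{-\zeta+o(1)}$.

If we replace $P$ by the identity and take $L=n\Lambda$ and $\kappa=2$, then $K^<=K$, and statement 1 follows. For statement 2 we take $\kappa=\varepsilon^{1/3}$.

**Strongly excited patterns.** By Hoeffding's inequality, the event $\mathcal G_\nu=\{|\xi^1\cdot\xi^\nu|\le\sqrt N\log N\}$ fails with negligible probability. Split the sites into the $N_+$ where the two patterns agree and the $N_-$ where they differ, with excitation numbers $n_\pm$. The parallelogram identity and Eq. (3) for each part give

$$S^+S^-+S_\nu^+S_\nu^-\le2\sum_\pm n_\pm(N_\pm+1-n_\pm)\le q_n+n\big(|\xi^1\cdot\xi^\nu|+1\big).$$

Thus $PS_\nu^+S_\nu^-P\le6\varepsilon Nn$ on $\mathcal G_\nu$. The projector $R_\nu=\mathbb 1\{h_\nu>\kappa n\}$ then satisfies $\|PR_\nu P\|\le b:=12\varepsilon/\kappa$.

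Put $u=c_1\kappa n\Lambda$ and $X_\nu=(u/b)PR_\nu P\,\mathbb 1_{\mathcal G_\nu}$. Since $0\le X_\nu\le u$, convexity and Eq. (7) give $\mathbb Ee^{X_\nu}\le1+e^{-u}/b$. Equation (9) yields

$$0\le P\sum_{\nu\ge2}(K_\nu-K_\nu^<)P\le\lambda_n\frac{b(2L+1)}u\le C\lambda_n\frac{\varepsilon^2\log(1/\varepsilon)}{\kappa^2}.$$

The mean of this sum is negligible by Eq. (7). Adding Eq. (10), we obtain $\|PVP\|\le C\varepsilon^{4/3}\log(1/\varepsilon)\lambda_n$, which proves statement 2.

**Small sectors.** The sectors in statement 3 occur only in case (b). On $\mathcal G_\nu$, the commutator

$$[S^+,S_\nu^-]=\sum_i\xi_i^1\xi_i^\nu(2a_i^\dagger a_i-1)$$

has norm at most $N^{1/2+o(1)}$ in sectors up to $n+1$, as does each ladder operator. Hence $\|[S^+S^-,K_\nu]\|\le N^{r+1/2+o(1)}$. The values of $s$ on different cells differ by at least $N/2$, so each block of $K_\nu$ between different cells has norm at most $N^{r-1/2+o(1)}$ on $\mathcal G_\nu$.

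Such a block, added to its adjoint, has mean zero. Its second moment is at most $\langle K^2\rangle\le N^{r+o(1)}$ by Eq. (8). Restricting it to $\mathcal G_\nu$ changes its mean negligibly.

The matrix Bernstein inequality [22] states that independent centered Hermitian matrices of size $D$, norm at most $B$ and total variance at most $v$ satisfy

$$\Pr\big[\|\textstyle\sum X_\nu\|\ge t\big]\le2De^{-t^2/(2v+2Bt/3)}.$$

Here $\log D$ and the number of blocks are polylogarithmic. The norm in statement 3 is therefore at most $N^{o(1)}(\sqrt{pN^r}+N^{r-1/2})$. ∎

From now on we assume the conclusions of Lemma 1.

### C. Basin of attraction

Define the projectors

$$\chi=\mathbb 1\{n\ge n_1,\ y\le\varepsilon(1+\tfrac1{2r})\},\qquad\chi_0=\mathbb 1\{n\ge n_0/2,\ y\le\varepsilon/4\},\qquad\Pi=\mathbb 1\{E\le-e_0\}.$$

We first show that the basin $\chi$ is closed at low energy, and that its core $\chi_0$ has low energy.

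**Lemma 2.** *We have $[E,\chi]\Pi\approx0$, and $[A,\chi]\Pi\approx0$ for $A=a_i,a_i^\dagger$. Moreover, $\mathbb 1\{E>-6e_0\}\chi_0\approx0$.*

*Proof.* Call a cell a boundary cell if a change of at most $1$ in $n$ and $2r$ in $d$ takes it to the other side of $\chi$. The commutators vanish on all other cells. It therefore suffices to prove $Q_0\Pi\approx0$ uniformly over the sectors, where $Q_0$ projects onto the boundary cells of a sector.

Let $Q_j$ project onto the cells of that sector whose $d$ is within $2rj$ of a cell of $Q_0$. Then

$$(Q_jEQ_j)(Q_j\Pi)-(Q_j\Pi)E=Q_jV(Q_{j+1}-Q_j)\Pi .$$

If the spectra of Hermitian $H$ and $H'$ lie in opposite half-lines at distance $\Delta$, then $\|Y\|\le\|HY-YH'\|/\Delta$ for every $Y$ [23]. Applying this on the ranges of $Q_j$ and $\Pi$ gives

$$\|Q_j\Pi\|\le\Delta^{-1}\|Q_jV(Q_{j+1}-Q_j)\|\,\|Q_{j+1}\Pi\|. \tag{11}$$

For $j\le c\varepsilon n$, all cells involved have $y\le2\varepsilon$, so Lemma 1 applies by Eq. (4). There are two cases.

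- If $n>n_1$, these cells also have $y\ge\varepsilon(1+\frac1{4r})$. Equation (5) gives $Q_jEQ_j\ge c\varepsilon\lambda_nQ_j$.
- If $n\in\{n_1-1,n_1\}$, it gives $Q_jEQ_j\ge-2r\varepsilon\lambda_nQ_j$, whereas $e_0\ge4r\varepsilon\lambda_n$.

In both cases $\Delta\ge c\varepsilon\lambda_n$. The factor in Eq. (11) is thus at most $C\varepsilon^{1/4}\le1/2$, and at most $C_\varepsilon N^{-\zeta'}$ when $n\le\log^{3/2}N$. Since $n_1\to\infty$, iterating $\lfloor c\varepsilon n\rfloor$ times gives a negligible bound in every sector.

For the last statement, start from the cells of $\chi_0$ and replace $\Pi$ by $\mathbb 1\{E>-6e_0\}$. The cells involved now have $y\le\varepsilon/2$. Hence $Q_jEQ_j\le-\frac\varepsilon2\bar q_n^{\,r}Q_j$, whereas $6e_0\le\frac\varepsilon4\bar q_n^{\,r}$. The same iteration applies. ∎

Next we show that adding an excitation along the pattern lowers the energy.

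**Lemma 3.** *Let $\psi=\chi\psi$ lie in a sector $n_1\le n\le n_2$, and put $w=\lambda_n/n$. For some $c_*=c_*(r,\varepsilon)>0$,*

$$\operatorname{Re}\langle S^+\psi,[E,S^+]\psi\rangle\le-8c_*wNn\|\psi\|^2,\qquad\|[E,S^+]\psi\|^2\le Cw^2Nn\|\psi\|^2.$$

*Proof.* By Eq. (3), $\frac14Nn\|\psi\|^2\le\|S^+\psi\|^2\le2Nn\|\psi\|^2$. Using $q_{n+1}-q_{n+1-r}=r(N-2n+r-1)$, we find

$$E_1(n+1,d)-E_1(n,d)=rq_n^{r-1}(N-2n)\big[(1-\varepsilon)^r-(1-y)^{r-1}+o(1)\big].$$

The bracket is at most $-\varepsilon/3$ on $\chi$, so this difference lies between $-Cw$ and $-c\varepsilon^{9/8}w$. It remains to prove

$$\|[V,S^+]\psi\|\le C\varepsilon^{5/4}w\sqrt{Nn}\,\|\psi\|. \tag{12}$$

Keep $n$ fixed, and let $P$ project onto $d\le5\varepsilon n$ in all sectors. For $0\le j\le n/4$, the operator $(S^+)^j$ is a bijection between the $P$ parts of sectors $n$ and $n+j$. On the former, define

$$F(j)=(S^+)^{-j}PV(S^+)^j.$$

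Put $V_0=V$ and $V_{l+1}=[V_l,S^+]$. Each term of $V$ acts on at most $2r$ sites, so $V_l=0$ for $l>4r$. The identity $V(S^+)^j=\sum_l\binom jl(S^+)^{j-l}V_l$ shows that $F(j)$ is a polynomial in $j$ of degree at most $4r$.

We can write $(S^+)^j=U_jD_j$, where $U_j$ is a unitary that preserves $d$, and $D_j=\prod_{i=1}^js(n+i,d)^{1/2}$. For $|d-d'|\le2r$,

$$D_j(d)/D_j(d')\le(1+C/n)^j\le C.$$

Splitting $V$ into its $4r+1$ block diagonals and using Lemma 1 gives $\|F(j)\|\le C\varepsilon^{5/4}\lambda_n$. Lagrange interpolation at $4r+1$ equally spaced integers spread over $[0,n/4]$ then gives $\|F(1)-F(0)\|\le C\varepsilon^{5/4}\lambda_n/n$. By Eq. (4), $[V,S^+]\psi=S^+(F(1)-F(0))\psi$. This proves Eq. (12). ∎

### D. Time evolution

#### 1. Functions of the energy

Write $g_\eta(z)=(2\pi)^{-1/2}\int\hat g_\eta(t)e^{izt}dt$ and $A(t)=e^{iEt}Ae^{-iEt}$. Then

$$A[\omega]=\frac1{\sqrt{2\pi}}\int\hat g_\eta(t)e^{-i\omega t}A(t)\,dt,\qquad\int A[\omega]^\dagger B[\omega]\,d\omega=\int|\hat g_\eta(t)|^2(A^\dagger B)(t)\,dt. \tag{13}$$

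These identities also hold for other windows in place of $g_\eta$. The range of $\omega$ and the moments of $\hat g_\eta$ are polynomially bounded, so negligible errors remain negligible after integration.

Call $\varphi(e)=f(-e/e_0)$ *admissible* if $f$ is a fixed smooth nondecreasing function that vanishes on $(-\infty,1]$ and has $f',f''\in L^2$. The Fourier transform of $f'$ is then integrable. Hence

$$\varphi(e)=\int\frac{e^{iue}-1}{iu}\,\phi(u)\,du,\qquad\|\phi\|_1\le C/e_0. \tag{14}$$

Lemma 2 and Duhamel's formula give $[e^{iEt},\chi]\Pi\approx0$, with an error proportional to $|t|$. From Eqs. (13) and (14) we obtain

$$\Pi\,[A[\omega],\chi]\,\Pi\approx0,\qquad[\varphi(E-\omega),\chi]\approx0\quad\text{if }\varphi(E-\omega)=\varphi(E-\omega)\Pi, \tag{15}$$

for $A=a_i,a_i^\dagger$ or $S^+$. For the second relation, note that the commutator is anti-Hermitian, is negligible on $\Pi$, and vanishes between $1-\Pi$ and $1-\Pi$.

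Suppose now that $f$ vanishes on $(-\infty,3]$, and let $G=\chi\varphi(E)\chi$. We claim that, for $\omega\le e_0$,

$$A[\omega]G=\chi\varphi(E-\omega)\chi A[\omega]+R(\omega),\qquad\Big\|\int_{\omega\le e_0}R^\dagger R\,d\omega\Big\|^{1/2}\le C\|A\|\frac\eta{e_0}. \tag{16}$$

First, $G\approx\varphi(E)\chi$. Next,

$$A[\omega]e^{iuE}-e^{iu(E-\omega)}A[\omega]=\tilde A[\omega]e^{iuE},$$

where $\tilde A[\omega]$ is built with the window $g_\eta(z)(1-e^{iuz})$, whose $L^2$ norm is at most $\eta|u|$. By Eqs. (13) and (14), we may replace $A[\omega]\varphi(E)$ by $\varphi(E-\omega)A[\omega]$ within the stated error.

Finally, choose an admissible $\varphi_0$ equal to one below $-2e_0$. The support of $g$ implies

$$\varphi(E-\omega)A[\omega]=\varphi(E-\omega)A[\omega]\varphi_0(E).$$

Both outer factors are supported on $\Pi$. Equation (15) lets us move $\chi$ through all three factors, which proves Eq. (16).

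#### 2. Drift

Let $\mathcal L^*$ be the Heisenberg generator of Eq. (2), and put $\Delta_\omega(e)=\varphi(e)-\varphi(e-\omega)$. The Hamiltonian contribution to $\mathcal L^*G$ is negligible by Lemma 2. The dissipative contribution is the Hermitian part of

$$\sum_A\int\gamma(\omega)A[\omega]^\dagger\big(GA[\omega]-A[\omega]G\big)d\omega .$$

For $\omega>e_0$, the rate is negligible. For $0<\omega\le e_0$, we have $\gamma\Delta_\omega\ge-C\gamma\omega/e_0\ge-CT/e_0$. For $\omega\le0$, we have $\gamma\ge\frac12$ and $\Delta_\omega\ge0$. Hence Eq. (16) gives

$$\mathcal L^*G\ge\frac12\sum_A\int_{\omega\le0}A[\omega]^\dagger\chi\Delta_\omega(E)\chi A[\omega]\,d\omega-\delta_N\ge-\delta_N, \tag{17}$$

where $\delta_N=C_\varepsilon N^{1-\alpha}/e_0$.

We use two admissible functions. Let $\varphi_1$ correspond to a step from $f=0$ for $z\le5$ to $f=1$ for $z\ge6$. Let $\varphi_2$ correspond to $f=0$ for $z\le3$ and $f=\log z$ for $z\ge4$. Put

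$$G_1=\chi\varphi_1(E)^2\chi,\qquad G_2=\chi\varphi_2(E)\chi .$$

Equation (17) applies to both. Also $0\le G_1\le\chi$ and $0\le G_2\le C\log N$.

**Lemma 4.** *After enlarging the constant in $\delta_N$, we have $\mathcal L^*G_2\ge c_\varepsilon\mathbb 1\{\hat n\le n_2\}G_1-\delta_N$.*

*Proof.* By the Cauchy–Schwarz inequality, the sum over $A$ in Eq. (17) dominates $1/N$ times the same integral with $A=S^+$. All the resulting operators conserve $n$. It thus suffices to consider a unit vector $\psi_0$ in a sector $n_1\le n\le n_2$.

By Lemma 1, the energies $e$ in sector $n+1$ satisfy $|e|\le C\lambda_n$. If $\omega\le-c_*w$ and $\varphi_1(e-\omega)\ne0$, then

$$\Delta_\omega(e)=\log\frac{|e|}{|e-\omega|}\ge\frac{|\omega|}{|e|}\ge\frac{c_\varepsilon}n .$$

Thus $\Delta_\omega(E)\ge(c_\varepsilon/n)\varphi_1(E-\omega)^2$ on that sector for such $\omega$. Put $\psi=\chi\varphi_1(E)\chi\psi_0$. Equation (16) for $\varphi_1$ and $A=S^+$ gives

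$$\langle\psi_0,\mathcal L^*G_2\psi_0\rangle\ge\frac{c_\varepsilon}{Nn}I-\delta_N,\qquad I=\int_{\omega\le-c_*w}\|S^+[\omega]\psi\|^2d\omega . \tag{18}$$

We have $\psi=\chi\psi\approx\Pi\psi$. Therefore $e^{-iEt}\psi$ stays in $\chi$, up to a negligible multiple of $1+|t|$. With $B=[E,S^+]$, Lemma 3 and Eq. (13) give, up to negligible errors,

$$\int\operatorname{Re}\langle S^+[\omega]\psi,B[\omega]\psi\rangle\,d\omega\le-8c_*wNn\|\psi\|^2,\qquad\int\|B[\omega]\psi\|^2d\omega\le Cw^2Nn\|\psi\|^2.$$

The operator $B[\omega]-\omega S^+[\omega]$ is the transform of $S^+$ with window $zg_\eta(z)$. So the range $\omega>-c_*w$ contributes at least

$$-2(c_*w+\eta)Nn\|\psi\|^2\ge-4c_*wNn\|\psi\|^2$$

to the first integral. By the Cauchy–Schwarz inequality, the remaining range contributes at least $-Cw\sqrt{NnI}\,\|\psi\|$, up to a negligible error. It follows that $I\ge c_\varepsilon Nn\|\psi\|^2$, again up to a negligible error. Since $\|\psi\|^2\approx\langle\psi_0,G_1\psi_0\rangle$, Eq. (18) proves the lemma. ∎

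#### 3. Proof of Theorem 1

The cue has $d=0$. Its excitation number lies in $[n_0/2,\,N/2+N^{2/3}]$ with probability $1-o(1)$, and there $y=o(1)$. It therefore has weight $1-o(1)$ in $\chi_0$, and Lemma 2 gives $\operatorname{Tr}\rho_0G_1=1-o(1)$.

Since $\delta_N\tau\le C_\varepsilon N^2/e_0\to0$, Eq. (17) gives $\operatorname{Tr}\rho_tG_1\ge1-o(1)$ for all $t\le\tau$. Integrating Lemma 4 gives

$$\int_0^\tau\operatorname{Tr}\big(\rho_t\mathbb 1\{\hat n\le n_2\}G_1\big)dt\le C_\varepsilon\log N .$$

Hence the time-averaged weight of $\mathbb 1\{\hat n>n_2\}\chi$ is at least $1-o(1)-C_\varepsilon\tau^{-1}\log N$. The operator $(M_Y^1)^2+(M_Z^1)^2$ is nonnegative and equals $4s/N^2+O(1/N)$ on each cell. On the cells of $\mathbb 1\{\hat n>n_2\}\chi$,

$$4s/N^2\ge(1-2\varepsilon)(1-4\varepsilon^{1/4}).$$

This proves Eq. (6). ∎

The proof uses only the initial weight in $\chi_0$. The conclusion therefore holds for every initial state, pure or mixed, with weight $1-o(1)$ there.

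### E. Storage capacity after a measurement

A measurement is *separable* if its elements are sums of tensor products of positive single-qubit operators. This includes all adaptive sequences of single-qubit measurements.

Refining a measurement can only help a decoder. We may thus take its elements to be $w_o\bigotimes_i(1+\mathbf u_i\cdot\boldsymbol\sigma_i)$, where the vectors $\mathbf u_i$ depend on the outcome $o$ and satisfy $|\mathbf u_i|\le1$. Completeness implies

$$\sum_ow_o\prod_i(\alpha_i+\mathbf v_i\cdot\mathbf u_i)=\prod_i\alpha_i$$

for all fixed numbers $\alpha_i$ and vectors $\mathbf v_i$. With $c_m=\sqrt{1-m^2}$, the outcome distribution on $|\xi,m\rangle$ is

$$\mathsf P_\xi(o)=\mathsf Q(o)\prod_i(1+b_i\xi_i),\qquad\mathsf Q(o)=w_o\prod_i(1+c_mu_i^X),\qquad b_i=\frac{mu_i^Z}{1+c_mu_i^X}.$$

Since $(1+c_mu_i^X)b_i^2\le m^2(1-c_mu_i^X)$, completeness gives, for every set $B$ of sites and every $\xi$,

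$$\sum_o\mathsf Q(o)\prod_{i\in B}b_i^2\le m^{2|B|},\qquad\sum_o\frac{\mathsf P_\xi(o)^2}{\mathsf Q(o)}\le(1+m^2)^N. \tag{19}$$

#### 1. Arbitrary decoders

**Theorem 2.** *Let $Nm^2\to\infty$, let $p$ be at most polynomial in $N$, and choose $\mu$ uniformly. Measure $|\xi^\mu,m\rangle$ either by a separable measurement, which may depend on the list of patterns, or by an arbitrary measurement independent of the patterns. Let $\hat\xi\in[-1,1]^N$ be any function of the outcome and the list of patterns. For fixed $\delta>0$,*

$$\Pr\big[|\hat\xi\cdot\xi^\mu|\ge\delta N\big]\le\frac{5\cdot3^{Nm^2}}{\delta\sqrt p}+o(1).$$

*Proof.* With probability $1-o(1)$, all distinct patterns satisfy $|\xi^\mu\cdot\xi^\nu|\le\delta^2N/2$. On this event, if $l$ patterns have $|\hat\xi\cdot\xi^\nu|\ge\delta N$, adding them with suitable signs gives

$$(l\delta N)^2\le N(lN+l^2\delta^2N/2).$$

Thus each outcome is successful for at most $2/\delta^2$ values of $\mu$. For any distribution $\mathsf Q$ that does not depend on $\mu$, the Cauchy–Schwarz inequality bounds the success probability by

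$$\Big(\frac2{\delta^2p}\,\mathbb E\sum_o\frac{\mathsf P_{\xi^\mu}(o)^2}{\mathsf Q(o)}\Big)^{1/2}+o(1).$$

For separable measurements, Eq. (19) completes the proof.

In the other case, truncate the cue to $\hat n\le k=\lceil Nm^2\rceil$ and normalize it. This changes probabilities by $o(1)$. Refine the measurement to rank one, so that each outcome amplitude is a polynomial of degree at most $k$ in $\xi$. Bonami's inequality $\mathbb E|f|^4\le9^k(\mathbb E|f|^2)^2$ for such polynomials [24] gives $\mathbb E\mathsf P_\xi(o)^2\le9^k\mathsf Q(o)^2$, where $\mathsf Q=\mathbb E\mathsf P_\xi$. The stated bound follows. ∎

#### 2. Low-degree decoders

Theorem 2 gives no information when $Nm^2\gg\log N$. For such cues we consider decoders that are low-degree polynomials of the couplings. This is a standard model of efficient algorithms, covering the usual spectral and message-passing methods [19,20].

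For a set $A$ of sites, write $\xi_A=\prod_{i\in A}\xi_i$. Put $\bar m=\max(m,N^{-1/4})$.

**Theorem 3.** *Let $o$ be the outcome of a separable measurement of $|\xi^1,m\rangle$ chosen independently of the patterns. Let $f$ be a polynomial of degree at most $k$ in the entries of $W$, where $k\ge1$, with coefficients that are arbitrary functions of $o$. There is $C=C(x)$ such that, if*

$$p\ge Ck^{x+1}N^{x-1}\bar m^{2x-4},$$

*then $(\mathbb E[f\xi_J^1])^2\le2\bar m^{2|J|}\,\mathbb Ef^2$ for every set $J$ of one or two sites.*

When $m\to0$, the normalized correlation of such a decoder with $\xi_i^1\xi_j^1$ therefore vanishes. In the regime of Theorem 1, with $\tau\gg\log N$, the string read from our network achieves a correlation close to $1/2$ on average over $i,j$.

*Proof.* The nonconstant entries of $W$ are $W_A=\sum_\mu\xi_A^\mu$, where $A$ is a nonempty set of even size at most $x$. Write $\mathbb E_o$ for expectation given $o$. Under it, the $\xi_i^1$ are independent with means $b_i$, and the other patterns remain independent and uniform.

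**A dual variable.** For formal variables $t_A$, put $t\cdot\xi=\sum_At_A\xi_A$ and

$$u_A(t)=\frac{\mathbb E[\xi_A^2e^{t\cdot\xi^2}]}{\mathbb E\,e^{t\cdot\xi^2}},\qquad\Gamma(t)=\frac{\mathbb E_o[\xi_J^1e^{t\cdot\xi^1}]}{\mathbb E_o\,e^{t\cdot\xi^1}},$$

where the superscripts label patterns. Since $u_A=t_A+O(t^2)$, we can re-expand

$$\Gamma=\sum_{j\ge0}\sum_{A_1,\dots,A_j}c(A_1,\dots,A_j)\,u_{A_1}\cdots u_{A_j}$$

with symmetric coefficients. Let $(p-1)_j$ denote the falling factorial, and define

$$Z=\sum_{j\le k}\frac1{(p-1)_j}\sum_{\substack{\nu_1,\dots,\nu_j\ge2\\\text{distinct}}}\ \sum_{A_1,\dots,A_j}c(A_1,\dots,A_j)\,\xi^{\nu_1}_{A_1}\cdots\xi^{\nu_j}_{A_j}.$$

By independence, $\mathbb E_o[Ze^{t\cdot W}]$ and $\mathbb E_o[\xi_J^1e^{t\cdot W}]=\Gamma\,\mathbb E_oe^{t\cdot W}$ agree through order $k$ in $t$. Hence $\mathbb E[f\xi_J^1]=\mathbb E[fZ]$, and it suffices to prove $\mathbb EZ^2\le2\bar m^{2|J|}$. Orthogonality of characters gives

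$$\mathbb EZ^2=\sum_{j\le k}\frac{j!}{(p-1)_j}\sum_{A_1,\dots,A_j}\mathbb E\,c(A_1,\dots,A_j)^2. \tag{20}$$

**Size of the coefficients.** The coefficient of the ordered monomial $t_{B_1}\cdots t_{B_l}$ in $\Gamma$ is the joint cumulant of $\xi^1_J,\xi^1_{B_1},\dots,\xi^1_{B_l}$ under $\mathbb E_o$, divided by $l!$. In the moment–cumulant formula, the absolute values of the coefficients sum to at most $2^l(l+1)!$. Each product of moments contains $b_i$ for every $i$ in the symmetric difference $J\triangle B_1\triangle\cdots\triangle B_l$. The coefficient is thus at most $4^l\prod|b_i|$ in absolute value, with the product over that set. It vanishes unless the intersection graph of $J,B_1,\dots,B_l$ is connected.

Similarly, a coefficient of order $l$ in $u_B$ is at most $4^l$ in absolute value, and it vanishes unless $B=B_1\triangle\cdots\triangle B_l$.

Solving for $t$ by iteration expresses $\Gamma$ as a sum over plane trees. The root carries a coefficient of $\Gamma$. Every other internal vertex has at least two children and carries minus a coefficient of some $u_B$. Its label $B$ is the symmetric difference of the leaves below it, so the leaves determine all labels. There are at most $C^j$ shapes with $j$ leaves, each with at most $2j$ edges. Therefore

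$$|c(A_1,\dots,A_j)|\le C^j\prod_{i\in\partial}|b_i|,\qquad\partial=J\triangle A_1\triangle\cdots\triangle A_j. \tag{21}$$

**Number of nonzero coefficients.** Let $v$ count the sites of $\bigcup_iA_i$ outside $J$. Consider a child of the root with label $B$ and $j'$ leaves, and let $U\supseteq B$ be the union of those leaves. Every site of $U\setminus B$ lies in at least two of them, so

$$|U|\le(j'x+x)/2\le j'(x-1)+1.$$

Connectedness at the root then gives $v\le j(x-1)$. Counting incidences also gives $|\partial|\ge2v+|J|-jx$.

There are at most $N^v(jx+3)^{jx}$ sequences $A_1,\dots,A_j$ with a given $v$. Since $N\bar m^4\ge1$,

$$N^vm^{2|\partial|}\le(N\bar m^4)^v\,\bar m^{2|J|-2jx}\le\bar m^{2|J|}\big(N^{x-1}\bar m^{2x-4}\big)^j.$$

We insert Eqs. (19) and (21) into Eq. (20) and use $(p-1)_j\ge(p/2)^j$. For a constant $C'=C'(x)$,

$$\mathbb EZ^2\le\bar m^{2|J|}\sum_{j\le k}\Big(\frac{C'k^{x+1}N^{x-1}\bar m^{2x-4}}p\Big)^j\le2\bar m^{2|J|},$$

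provided that $C$ is large enough. ∎

Theorems 1(a) and 3 give the first two rows of Table I, for degrees up to a small power of $N$. Theorems 1(b) and 2 give the third.

## IV. CONCLUSION

We have shown that a low-temperature open quantum network with Hebbian couplings of even order $x\ge4$ amplifies weak quantum cues of random patterns. For $x=4$ and $m=N^{-1/4}$, it recalls on the order of $N^{5/2}/\log N$ patterns. Low-degree decoders that follow a separable, pattern-independent measurement already fail at $N^{2+\zeta}$. For $1\ll Nm^2\ll\log N$, the advantage over separable or pattern-independent measurements holds against decoders of unlimited power.

The advantage requires a quantum cue. It is proved for Eq. (2), not for the unmodified master equation of Ref. [7]. In the first two rows of Table I, the comparison is with low-degree polynomials rather than with all efficient algorithms.

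Three questions remain. The first is whether the exponent $x-2$ of $m$ is optimal among efficient quantum memories. The second is whether Theorem 3 extends to entangled measurements made before the couplings are known. The third is how far the temperature can be raised, since our estimate of the heating in Eq. (17) is crude.
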